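\documentclass[11pt]{amsart}

\usepackage{amsfonts,amssymb,amsthm,mathtools,hyperref,enumitem}
\usepackage[margin=1.25in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Me}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Unitary}[1]{\mathbb{U}(#1)}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\allowdisplaybreaks[2]

\title[Truncations with prescribed eigenvalues]{Truncations of random
unitary matrices with prescribed eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

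\begin{document}

\begin{abstract}
We ask how an $m\times m$ truncation of an $n\times n$ Haar unitary
matrix depends on the eigenvalues of the full matrix, when
$\alpha=\frac mn$ is bounded away from $0$ and $1$. Condition those
eigenvalues to be the eigenvalues of a given unitary matrix $D$. We
show that the conditioned and unconditioned laws of the truncation are
mutually contiguous if $\sum_k\alpha^k|\tr D^k|^2/k$ stays bounded,
and asymptotically singular if this sum tends to infinity. In the
bounded case we find the asymptotic likelihood ratio, and show that
the effect of the conditioning on the joint law of all the bulk
eigenvalues vanishes in total variation. We deduce that the mutual
information between the truncation and the spectrum of the full matrix
is $\log\prod_k(1-\alpha^k)^{-1}+o(1)$.
\end{abstract}

\maketitle

\section{Introduction}

Let $U$ be distributed according to Haar measure on $\Unitary{n}$, and
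for $m<n$ write $U_m$ for its truncation to the first $m$ rows and
columns. \.Zyczkowski and Sommers \cite{ZS} showed that the
eigenvalues of $U_m$ have joint density proportional to
\begin{equation}\label{E:ZS}
\prod_{i<j}|z_i-z_j|^2\prod_{j=1}^m(1-|z_j|^2)^{n-m-1},\qquad |z_j|<1.
\end{equation}
For large $n$ they fill the disc of radius $\sqrt\alpha$, where
$\alpha=\frac mn$; see Petz and R\'effy \cite{PR}. In everything that
follows, $\delta\in(0,\frac12)$ is fixed and
$\alpha\in[\delta,1-\delta]$. Positive constants $c,C$ depend only on
$\delta$ unless we say otherwise, and limits are as $n\to\infty$.

Meckes and Stewart \cite{MS} used the determinantal structure of
\eqref{E:ZS} to prove rigidity in the \emph{bulk}
\[
\big\{|z|^2\le\alpha(1-\epsilon_m)\big\},\qquad
\epsilon_m=\sqrt{\tfrac{2\log(m+1)}{m}}.
\]
To state their result, put $R_i=i/\sqrt{n-m+i^2}$, and let
$\mathcal N_{i,\theta}$ count the eigenvalues $z$ for which either
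$|z|<R_i$, or $R_i\le|z|<R_{i+1}$ and $0<\arg z<\theta$. Denote the
law of $U_m$ by $\P$.

\begin{thm}[E.\ Meckes and K.\ Stewart]\label{T:MS}
If $2\le i\le\sqrt m\big(1-\frac{\epsilon_m}{1-\alpha(1-\epsilon_m)}\big)^{1/2}$,
$0\le\theta\le2\pi$ and $t>0$, then, with $C_\alpha$ depending only on
$\alpha$,
\[
\P\Big[\big|\mathcal N_{i,\theta}-i^2-\tfrac{\theta}{2\pi}(2i+1)\big|\ge t\Big]
\le2e^2\exp\Big[-\min\Big\{\tfrac{t^2}{C_\alpha i\sqrt{\log i}},\tfrac t4\Big\}\Big].
\]
\end{thm}

The eigenvalues of $U$ are themselves rigid, and their predicted
locations are the $n$th roots of unity \cite{MM13}. This paper asks
how the two spectra are related. If the eigenvalues of $U$ are frozen
at their predicted locations, or somewhere else, is the truncation
still rigid? Can one tell from the truncation that they were frozen?

For $D\in\Unitary n$, let $\P_D$ be the law of $(WDW^*)_m$, where $W$
is Haar-distributed. This is the conditional law of $U_m$ given that
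$U$ has the same eigenvalues as $D$. For $0<q<1$, write
\[
p_k=\tr D^k,\qquad
\En_q(D)=\sum_{k\ge1}q^k\frac{|p_k|^2}{k},\qquad
Z_q(D)=\prod_{k\ge1}\frac1{1-q^{2k}}
\exp\Big[\frac{2q^k}{1+q^k}\frac{|p_k|^2}{k}\Big].
\]
The answers are governed by the single number $\En(D)=\En_\alpha(D)$.
Our first result compares the laws of the whole $m\times m$ matrix.

\begin{thm}\label{T:L2}
For large $n$ and every $D$ with $\En(D)\le n^{1/4}$, the measure
$\P_D$ has a density $f_D$ with respect to $\P$. Uniformly in such $D$,
\[
\int f_D^2\,d\P=\big(1+O(n^{-1/3})\big)Z_\alpha(D).
\]
In particular, $\P_D[B]\le Ce^{\En(D)}\sqrt{\P[B]}$ for every event $B$.
\end{thm}

Thus for these $D$, Theorem \ref{T:MS} holds under $\P_D$ with the
exponent halved and with $2e^2$ replaced by $Ce^{\En(D)}$. Every other
tail bound for $U_m$ transfers in the same way.

Two sequences of laws are \emph{mutually contiguous} if the same
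sequences of events have probability tending to $0$ under both. The
next theorem determines exactly when this holds for $\P_D$ and $\P$.

\begin{thm}\label{T:dichotomy}
Let $D=D_n\in\Unitary n$ be a deterministic sequence.
\begin{enumerate}[label=(\alph*)]
\item If $\En(D)$ is bounded, then $\P_D$ and $\P$ are mutually
contiguous, and $f_D-g_D\to0$ in $\P$-probability, where
\[
g_D(A)=\prod_{k\ge1}\frac1{1-\alpha^k}
\exp\left[\frac{2\re(\overline{p_k}\tr A^k)-|\tr A^k|^2-\alpha^k|p_k|^2}
{k(1-\alpha^k)}\right].
\]
\item If $\En(D)\to\infty$, then the total variation distance between
the laws of the eigenvalues under $\P_D$ and under $\P$ tends to $1$.
\end{enumerate}
\end{thm}

For instance, suppose that $k$ divides $n$ and that the eigenvalues of
$D$ are the $k$th roots of unity, each with multiplicity $n/k$. Then
$\En(D)=-\frac{n^2}{k}\log(1-\alpha^k)$, so contiguity holds if and
only if
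\[
k\log(1/\alpha)\ge2\log n-\log\log n-O(1).
\]
The predicted locations correspond to $k=n$, but a logarithmic number
of distinct eigenvalues is already enough.

Contiguity allows the probabilities of events to change by a bounded
factor. For the bulk eigenvalues, there is no change at all in the
limit. Let $\Omega$ be the union of the bulk and a deterministic sector
with vertex $0$ and angle at most $n^{-\delta}$. For an $m\times m$
matrix $A$, let $\spec_\Omega A$ be the configuration of its
eigenvalues in $\Omega$, and let $|\spec A|$ be the multiset of the
moduli of all its eigenvalues.

\begin{thm}\label{T:bulk}
If $\En(D_n)$ is bounded, then the total variation distance between
the laws of $\spec_\Omega A$ under $\P_{D_n}$ and under $\P$ tends to
$0$. The same is true for $|\spec A|$.
\end{thm}

So for these $D_n$, the determinantal process \eqref{E:ZS} describes
all the bulk eigenvalues at once, together with those in a microscopic
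window at the edge. The Gumbel limit for the spectral radius, due to
Jiang and Qi \cite{JQ}, also carries over.

Finally, we return to Haar measure. Write $I(\cdot\,;\cdot)$ for
mutual information, that is, the relative entropy of a joint law with
respect to the product of its marginals.

\begin{thm}\label{T:info}
Let $U$ be Haar-distributed. Then $I(\spec U;U_m)$ and
$I(\spec U;\spec U_m)$ are both equal to
\[
\log\prod_{k\ge1}\frac1{1-\alpha^k}+o(1),
\]
while $I(\spec U;\spec_\Omega U_m)$ and $I(\spec U;|\spec U_m|)$ tend
to $0$.
\end{thm}

A corner containing $99\%$ of the rows and columns of $U$ therefore
carries a bounded amount of information about the $n$ eigenvalues of
$U$. Asymptotically, the eigenvalues of the corner carry all of this
information, and the bulk eigenvalues alone carry none of it. Since
$I(\spec U;U_m)$ is increasing in $m$, it also follows that for
arbitrary $m=m(n)$, this quantity tends to $0$ if and only if $m=o(n)$.

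The fine results on eigenvalues of truncations in \cite{MS,JQ}, like
the recent work of Ma and Meng \cite{MaMeng}, rest on \eqref{E:ZS}.
For prescribed spectra, E.\ and M.\ Meckes \cite{MM20} proved Gaussian
approximations for small corners of Hermitian matrices. At the
macroscopic level, Kargin \cite{Kar} studies Brown measures of free
compressions of $R$-diagonal elements. For Wigner matrices, Borodin
\cite{Bor} found the joint Gaussian fluctuations of the traces of a
matrix and of its corners. A central limit theorem of that kind bounds
mutual information only from below; the main work here is to show that
no other function of the truncation contributes. We know of no earlier
comparison of $\P_D$ with $\P$ in the sense of contiguity or total
variation when $m$ is proportional to $n$.

We expand $f_D$ in characters and estimate its $L^2$ norm, following
the method of Diaconis and Shahshahani \cite{DS81}. Small
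representations behave like Hermite polynomials in the traces of
powers. This produces a likelihood ratio of the kind found by Janson
\cite{Jan} for random regular graphs and by Onatski, Moreira and Hallin
\cite{OMH} for spiked covariance matrices. For large representations we
need two estimates. The first, on dimensions of spaces of fixed
vectors, starts from a formula of Borodin and Olshanski \cite{BO} in
the form given by Petrov \cite{Pet}. The second bounds characters at a
matrix with equidistributed eigenvalues. Avni, Glazer and Larsen
\cite{AGL} bound characters of very large degree at well-spread
matrices by a fixed power of the degree; we need a stronger bound, and
prove it under a stronger hypothesis.

\section{Characters and Dimensions}\label{S:dimensions}

The irreducible representations $\pi_\nu$ of $\Unitary n$ are indexed
by signatures $\nu=(\nu_1\ge\dots\ge\nu_n)\in\Z^n$. Let $\chi_\nu$ be
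the character and $d_\nu$ the dimension of $\pi_\nu$. We write
$\nu=[\lambda;\mu]$, where the partitions $\lambda$ and $\mu$ list the
positive entries and the moduli of the negative entries of $\nu$. The
number of parts of $\lambda$ is $\ell(\lambda)$, its Schur function is
$s_\lambda$, and $(a)_k=a(a+1)\cdots(a+k-1)$. Set
\[
|\nu|=\sum_i|\nu_i|,\qquad
S(\nu)=n\sum_i\log\Big(1+\frac{|\nu_i|}{n}\Big),\qquad
\rho_i=\frac{n+1}{2}-i.
\]
From now on $U$ is Haar-distributed, $A=U_m$, and
$\langle u,v\rangle=\E[u\overline v]$.

Let $\K=I_m\oplus\Unitary{n-m}$, let $P_\nu$ be the orthogonal
projection onto the $\K$-fixed vectors of $\pi_\nu$, and define
\[
\phi_\nu(U)=\tr\big(P_\nu\pi_\nu(U)\big),\qquad
r_\nu=\frac{\tr P_\nu}{d_\nu}.
\]

\begin{lemma}\label{L:fourier}
We have $\phi_\nu=\E[\chi_\nu(U)\mid A]$ and
$\langle\phi_\nu,\phi_{\nu'}\rangle=\delta_{\nu\nu'}r_\nu$. If a
function $u$ of $A$ is a linear combination of matrix coefficients of
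the $\pi_\nu$ with $\nu$ in a finite set $\mathcal S$, then for every
$D$,
\begin{equation}\label{E:finite}
\int u\,d\P_D=\Big\langle u,\sum_{\nu\in\mathcal S}
\overline{\chi_\nu(D)}\phi_\nu\Big\rangle.
\end{equation}
If $\sum_\nu r_\nu|\chi_\nu(D)|^2<\infty$, then $\P_D$ has the density
$f_D=\sum_\nu\overline{\chi_\nu(D)}\phi_\nu\in L^2(\P)$.
\end{lemma}

\begin{proof}
Two unitary matrices with the same truncation $A$ lie in the same
double coset of $\K$. Indeed, their lower-left blocks have the same
Gram matrix $I-A^*A$, so a left multiplication makes the first $m$
columns agree, and then a right multiplication makes the others agree.
Since $\phi_\nu$ is constant on double cosets, it is a function of
$A$. Let $V$ be an independent Haar element of $\K$. Right
multiplication by $V$ does not change truncations, and
$\E\pi_\nu(V)=P_\nu$. This gives the first claim, and Schur
orthogonality gives the second.

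If $u=\tr(T\pi_\nu(\cdot))$ is any matrix coefficient of $\pi_\nu$,
then
\[
\E\,u(WDW^*V)=\frac{\chi_\nu(D)}{d_\nu}\tr(TP_\nu)
=\big\langle u,\overline{\chi_\nu(D)}\phi_\nu\big\rangle.
\]
This proves \eqref{E:finite}. If the series for $f_D$ converges in
$L^2$, then by the Peter--Weyl theorem it is the density of $WDW^*V$
with respect to Haar measure.
\end{proof}

By the branching rule, $\tr P_\nu$ is the number of interlacing chains
of signatures from the zero signature of length $n-m$ to $\nu$.
Equivalently, $r_\nu$ is the proportion of Gelfand--Tsetlin patterns
with top row $\nu$ whose row of length $n-m$ is zero. A chain is
determined by its positive and negative parts, which encode
semistandard tableaux of shapes $\lambda$ and $\mu$ with entries at
most $m$. Hence
\begin{equation}\label{E:fixed}
\tr P_\nu\le s_\lambda(1^m)s_\mu(1^m).
\end{equation}
Weyl's dimension formula gives, for $\ell(\lambda)\le m$,
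\begin{equation}\label{E:content}
\frac{s_\lambda(1^m)}{s_\lambda(1^n)}
=\prod_i\frac{(m-i+1)_{\lambda_i}}{(n-i+1)_{\lambda_i}},
\end{equation}
and, with $h=h_{ij}=n+1-i-j$,
\begin{equation}\label{E:weyl}
\frac{s_\lambda(1^n)s_\mu(1^n)}{d_\nu}
=\prod_{i\le\ell(\lambda),\ j\le\ell(\mu)}
\frac{(h+\lambda_i)(h+\mu_j)}{h(h+\lambda_i+\mu_j)}.
\end{equation}

\begin{lemma}\label{L:small}
Let $\nu=[\lambda;\mu]$.
\begin{enumerate}[label=(\alph*)]
\item If $|\nu|=|\nu'|\le n^{1/3}$, then
$r_\nu=\alpha^{|\nu|}(1+O(n^{-1/3}))$ and
\[
\big\langle s_\lambda(A)\overline{s_\mu(A)},\chi_{\nu'}(U)\big\rangle
=\delta_{\nu\nu'}\,\alpha^{|\nu|}\big(1+O(n^{-1/3})\big).
\]
\item For every $\eps>0$ there is $\eta>0$ such that, if
$S(\nu)\le\eta n^2$, then
\[
r_\nu\le e^{\eps S(\nu)}\prod_i\frac{(m)_{|\nu_i|}}{(n)_{|\nu_i|}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The representation $\sigma=\pi_\lambda\otimes\overline{\pi_\mu}$
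contains $\pi_\nu$ once, and its other constituents $\pi_{\nu''}$ have
$|\nu''|<|\nu|$ (see \cite{Koi}). Let $\Pi'$ be the projection onto
the copy of $\pi_\nu$. Since $\pi_\lambda$ and $\pi_\mu$ are
polynomial representations, $\Pi=\sigma(I_m\oplus0)$ is defined. It is
an orthogonal projection of rank $s_\lambda(1^m)s_\mu(1^m)$, and
$s_\lambda(A)\overline{s_\mu(A)}=\tr(\Pi\sigma(U))$. The inner product
in the statement is therefore $\delta_{\nu\nu'}\tr(\Pi\Pi')/d_\nu$.

The range of $\Pi$ is fixed pointwise by $\K$. It contains the
irreducible representation $[\lambda;\mu]$ of $\Unitary m$, whose
dimension we call $d'$. The highest weight vector of this
representation is a weight vector for $\Unitary n$, and its weight has
$\ell^1$ norm $|\nu|$. No other constituent of $\sigma$ has such a
weight. So this vector, and the $\Unitary m$-module it generates, lie
in the range of $\Pi'$. Together with \eqref{E:fixed}, this shows that
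both $\tr P_\nu$ and $\tr(\Pi\Pi')$ lie between $d'$ and
$s_\lambda(1^m)s_\mu(1^m)$. By \eqref{E:content}, and by
\eqref{E:weyl} in dimensions $m$ and $n$, both of these bounds are
$d_\nu\alpha^{|\nu|}(1+O(|\nu|^2/n))$.

(b) Write $S=S(\nu)$. The ratio $s_\lambda(1^m)/s_\lambda(1^n)$ is at
most $\prod_i(m)_{\lambda_i}/(n)_{\lambda_i}$, so by \eqref{E:fixed}
it is enough to bound the logarithm of \eqref{E:weyl} by $\eps S$.
For $x,y\ge0$, the quantity
\[
\log\frac{(1+x)(1+y)}{1+x+y}=\int_0^x\int_0^y\frac{dt\,ds}{(1+s+t)^2}
\]
is at most $\log(1+x)\log(1+y)$, and also at most
$\log(1+\min\{x,y\})$. We take $x=\lambda_i/h$ and $y=\mu_j/h$, and
use the inequality $\log(1+k/h)\le\frac nh\log(1+k/n)$.

Let $0<\theta\le\frac13$. By the first bound, the pairs with
$h\ge\theta n$ contribute at most $S^2/(\theta n)^2$. If $h<\theta n$,
then one of $i,j$ is at least $n/3$, say $j$. Then
$n\log(1+\mu_j/n)\le3S/n$, and by the second bound the pair
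contributes at most $3S/(nh)$. Each value of $h$ comes from at most
$h$ pairs, because $\ell(\lambda)+\ell(\mu)\le n$. The total is thus
at most $(\eta\theta^{-2}+3\theta)S$. Choose first $\theta$ and then
$\eta$ small.
\end{proof}

We next prove a bound which is less precise, but valid for every
signature.

\begin{lemma}\label{L:large}
For large $n$ and all $\nu$, we have $r_\nu\le2e^{-cS(\nu)}$.
\end{lemma}

\begin{proof}
Shrinking $\K$ can only increase $r_\nu$, so in this proof we replace
$\Unitary{n-m}$ by $\Unitary l$, where $l=\lfloor\delta n/4\rfloor$.
We may assume that $r_\nu\ne0$, in which case interlacing forces
$\nu_l\ge0\ge\nu_{n-l+1}$. By \cite[Theorem 1.2]{Pet}, the proportion
of patterns whose row of length $l$ is zero is
\[
r_\nu=\det\left[\frac{n-l}{2\pi\ii}\oint_{\Gamma_b}
\frac{(z+b+1)_{n-l-1}}{(z+a)_{n-l+1}}
\prod_{j=1}^n\frac{z+j}{z+j-\nu_j}\,dz\right]_{a,b=1}^l,
\]
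where $\Gamma_b$ encloses exactly the poles in $[-b,\infty)$.

Let $\mathcal O=\{1,\dots,l\}\cup\{n-l+1,\dots,n\}$. The first
fraction in the integrand equals
$u_a(z)v_b(z)/\prod_{j\in\mathcal O}(z+j)$, where $u_a$ and $v_b$ are
polynomials of degree $l-1$ which do not depend on $\nu$. The
integrand is $O(|z|^{-2})$ at infinity. Since $(z+a)_{n-l+1}$ divides
$\prod_j(z+j)$, its only possible poles are simple ones at the
distinct integers $\nu_j-j$, and those in $[-(n-l),-b-1]$ are
cancelled by the factor $(z+b+1)_{n-l-1}$. We may therefore deform
every $\Gamma_b$ to the line $z=-\frac{n+1}2+\ii t$, $t\in\R$. Now
apply Andr\'eief's identity, and determine the constant from the case
$\nu=0$. The result is
\begin{equation}\label{E:loggas}
r_\nu=\E\prod_{a=1}^l\prod_{j=1}^n
\frac{\rho_j-\ii t_a}{\rho_j+\nu_j-\ii t_a},
\end{equation}
where $(t_1,\dots,t_l)\in\R^l$ has density proportional to
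\[
\prod_{a<b}(t_a-t_b)^2\prod_{a=1}^l\prod_{j=1}^l(t_a^2+\rho_j^2)^{-1}.
\]

The numbers $\rho_j+\nu_j$ with $j\notin\mathcal O$ are $n-2l$
distinct elements of $\rho_1+\Z$, and the $\rho_j$ with
$j\notin\mathcal O$ are the $n-2l$ elements of smallest modulus. So
the inner product in \eqref{E:loggas} has modulus at most $F(t_a)$,
where
\[
F(t)=\prod_{j\in\mathcal O}
\left(\frac{\rho_j^2+t^2}{(|\rho_j|+|\nu_j|)^2+t^2}\right)^{1/2}.
\]
The function $F$ is at most $1$ and is increasing in $|t|$. Put
$s=\sum_{j\in\mathcal O}\log(1+|\nu_j|/n)$. Since $\nu$ is monotone,
$s\ge lS(\nu)/n^2$. For $j\in\mathcal O$ we have
$n/4\le|\rho_j|\le n/2$, and it follows that for $M\ge1$,
\begin{equation}\label{E:F}
-\log F(Mn)\ge\max\Big\{\frac{s}{8M^2},\ s-2l\log(8M)\Big\}.
\end{equation}
For the first bound, integrate the inequality
$\frac{|\rho_j|+u}{M^2n^2+(|\rho_j|+u)^2}\ge\frac1{8M^2(n+u)}$ over
$0\le u\le|\nu_j|$. For the second, bound each factor of $F(Mn)$ by
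$8Mn/(n+|\nu_j|)$.

It remains to show that many of the $t_a$ are of order $n$. We have
$1\le(t^2+n^2)/(t^2+\rho_j^2)\le16$ for $j\le l$. Substituting
$t_a=n\cot(\theta_a/2)$ and comparing with the eigenvalue density on
$\Unitary l$, we see that the $\theta_a\in(-\pi,\pi]$ have density at
most $16^{l^2}\prod_{a<b}|e^{\ii\theta_a}-e^{\ii\theta_b}|^2$ with
respect to the uniform probability measure. If $|t_a|>Mn$, then
$|\theta_a|<2/M$. For $l\ge10$, the probability that this happens for
at least $l/2$ indices is thus at most
\[
32^{l^2}(2/M)^{l^2/5}\le(8M)^{-l^2/10},
\]
provided that $M$ is at least an absolute constant $M_0$. Hence
\[
r_\nu\le(8M)^{-l^2/10}+F(Mn)^{l/2}.
\]
Take $M=\max\{M_0,\frac18e^{s/(4l)}\}$. By \eqref{E:F}, both terms are
at most $e^{-cls}$, and $ls\ge cS(\nu)$.
\end{proof}

\section{Second Moments}\label{S:second}

We first express the characters as Hermite polynomials. Let $\gamma$ be
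the law of a sequence $(x_k)_{k\ge1}$ of independent standard complex
Gaussian variables, and write $\|\cdot\|_\gamma$ for the norm of
$L^2(\gamma)$. For a polynomial $F$ in the $x_k$ and $\overline{x_k}$,
let $\wick{F}=\exp(-\sum_k\partial_{x_k}\partial_{\overline{x_k}})F$.
With $h_{ab}(x)=\wick{x^a\overline x^b}/\sqrt{a!\,b!}$, the
\emph{Hermite monomials} $\prod_kh_{a_kb_k}(x_k)$ form an orthonormal
basis of $L^2(\gamma)$. The \emph{type} of such a monomial is
$(\sum ka_k,\sum kb_k)$, and its \emph{weight} is the sum of these two
numbers. Mehler's formula states that for $0\le s<1$,
\[
\sum_{a,b\ge0}s^{a+b}\,\overline{h_{ab}(x)}h_{ab}(y)=\Me_s(x,y):=
\frac1{1-s^2}\exp\left[\frac{2s\re(\overline xy)-s^2|x|^2-s^2|y|^2}{1-s^2}\right].
\]
As a function of $y$, this is the density of the complex Gaussian law
with mean $sx$ and variance $1-s^2$ with respect to the standard one.

Let $s_\lambda[x]$ be the polynomial obtained from $s_\lambda$ by
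replacing the $k$th power sum by $\sqrt k\,x_k$, and put
$H_{\lambda\mu}=\wick{s_\lambda[x]\overline{s_\mu[x]}}$. Schur
functions and normalized products of power sums are related by an
orthogonal matrix. So the $s_\lambda[x]$ are orthonormal in
$L^2(\gamma)$, and the $H_{\lambda\mu}$ with $|\lambda|=a$, $|\mu|=b$
are an orthonormal basis of the span of the Hermite monomials of type
$(a,b)$.

Koike \cite{Koi} proved that whenever $\ell(\lambda)+\ell(\mu)\le n$,
\[
\chi_{[\lambda;\mu]}(D)=\sum_\tau(-1)^{|\tau|}
s_{\lambda/\tau}(D)\overline{s_{\mu/\tau'}(D)},
\]
where $\tau$ runs over partitions and $\tau'$ is the conjugate of
$\tau$. Skewing by $\tau$ is the adjoint of multiplication by
$s_\tau[x]$, and $\partial_{x_k}$ is the adjoint of multiplication by
$x_k$. By the dual Cauchy identity
$\sum_\tau(-1)^{|\tau|}s_\tau[x]s_{\tau'}[y]=\exp(-\sum_kx_ky_k)$,
Koike's formula therefore says that
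\begin{equation}\label{E:koike}
\chi_{[\lambda;\mu]}(D)=H_{\lambda\mu}(X(D)),\qquad
X_k(D)=\frac{\tr D^k}{\sqrt k}.
\end{equation}
This is a form of the boson--fermion correspondence used in large $n$
gauge theory; see \cite{Dou}. Mehler's formula now gives, for $0<q<1$,
\begin{equation}\label{E:mehler}
\sum_{\lambda,\mu}q^{|\lambda|+|\mu|}|H_{\lambda\mu}(X(D))|^2=Z_q(D),
\qquad\text{and so}\qquad|\chi_\nu(D)|^2\le q^{-|\nu|}Z_q(D).
\end{equation}

This bound grows exponentially in the entries of $\nu$, whereas the
bound on $r_\nu$ in Lemma \ref{L:large} decays only polynomially. The
following lemma removes the large entries from the exponent. Note that
if $\En(D)\le n^{1/4}$, then
$|p_k|^2\le\min\{n^2,k\delta^{-k}n^{1/4}\}$. Hence for each fixed
$q<1$, uniformly in such $D$,
\begin{equation}\label{E:equi}
\sum_kq^k|p_k|=o(n)\qquad\text{and}\qquad\log Z_q(D)=o(n^2).
\end{equation}

\begin{lemma}\label{L:character}
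Fix $\theta,\eps>0$. Given $\nu$, let $j$ be the number of entries with
$|\nu_i|>\theta n$, and let $N$ be the sum of the moduli of the other
entries. If $n\ge n_0(\delta,\theta,\eps)$ and $\En(D)\le n^{1/4}$,
then for all $\nu$ and all $0<q<1$,
\[
|\chi_\nu(D)|^2\le Z_q(D)\,q^{-N-j^2}e^{\eps S(\nu)}.
\]
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_n$ be the eigenvalues of $D$ and let
$\Phi(z)=\prod_a(z-u_a)$. The idea is to reduce the large powers in
Weyl's character formula modulo $\Phi$.

Fix $0<\kappa<1$. By \eqref{E:equi}, uniformly on $|z|=1+\kappa$,
\[
\log|\Phi(z)|=n\log(1+\kappa)+o(n),\qquad
\sum_a\frac{|z|^2-1}{|z-u_a|^2}=n+o(n).
\]
In particular, $|\Phi|\le e^{2\kappa n}$ on the unit circle for large
$n$. If $z=Re^{\ii t}$, then $(R-1)^2/|z-u_a|^2$ is nondecreasing in
$R>1$. So $\sum_a(R-1)^2/|z-u_a|^2\le\kappa n$ for $1<R\le1+\kappa$,
and in this range
\[
\frac{d}{dR}\log|\Phi(Re^{\ii t})|
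=\frac1{2R}\Big(n+\sum_a\frac{R^2-1}{|z-u_a|^2}\Big)
\le\frac n{2R}+\frac{\kappa n}{R-1}.
\]
Integrating from $R$ to $1+\kappa$ gives
$|\Phi(Re^{\ii t})|\ge((R-1)/\kappa)^{\kappa n}$ for large $n$.

For an integer $k\ge0$ and $|w|=1$, the remainder of $w^k$ modulo
$\Phi$ is
\[
\sum_{b=0}^{n-1}c_{kb}w^b
=w^k-\frac{\Phi(w)}{2\pi\ii}\oint_{|z|=R}\frac{z^k\,dz}{\Phi(z)(z-w)}.
\]
Take $R=1+\kappa/v$ with $v=1+k/n$, so that $R^k\le e^{\kappa n}$. For
large $n$ and all $k\ge0$,
\[
\sum_b|c_{kb}|\le n\Big(1+\frac{2v}{\kappa}e^{3\kappa n}v^{\kappa n}\Big)
\le(2+k/n)^{6\kappa n}.
\]
For $k<0$, write $u_a^k=u_a^{n-1}(u_a^{-1})^{n-1-k}$ and apply the same
bound to $D^{-1}$. In either case, if $k_i=\nu_i+n-i$, the vector
$(u_a^{k_i})_a$ is a linear combination of the vectors $(u_a^b)_a$,
$0\le b<n$, with coefficients of total modulus at most
$(3+|\nu_i|/n)^{6\kappa n}$.

Make this substitution in
$\chi_\nu(D)=\det[u_a^{k_i}]/\det[u_a^{n-i}]$ for each $i$ with
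$|\nu_i|>\theta n$. The resulting identity extends by continuity to
matrices with repeated eigenvalues. It writes $\chi_\nu(D)$ as a linear
combination of characters $\chi_{\nu'}(D)$. If $\kappa$ is small in
terms of $\theta$ and $\eps$, the coefficients have total modulus at
most $e^{\eps S(\nu)/2}$.

For each $\nu'$ which occurs, the numbers $\nu'_i+\rho_i$ are obtained
from the numbers $\nu_i+\rho_i$ by moving $j$ of them into
$[-\frac{n-1}2,\frac{n-1}2]$ and reordering. The indices which are
moved form an initial and a final segment of $\{1,\dots,n\}$, so they
satisfy $\frac{n-1}{2}\le|\rho_i|+j$. With
$t=\nu'_{\lceil n/2\rceil}$, it follows that
\[
\sum_i|\nu'_i-t|=\sum_i\sgn(\rho_i)\nu'_i
\le\sum_i|\nu'_i+\rho_i|-\sum_i|\rho_i|\le N+j^2.
\]
Subtracting $t$ from every entry multiplies the character by
$(\det D)^{-t}$. So \eqref{E:mehler} gives
$|\chi_{\nu'}(D)|^2\le q^{-N-j^2}Z_q(D)$, and the lemma follows.
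\end{proof}

\begin{lemma}\label{L:tail}
For large $n$ we have $\sum_\nu r_\nu\le C$. If also
$\En(D)\le n^{1/4}$, then
\[
\sum_{|\nu|>n^{1/3}}r_\nu|\chi_\nu(D)|^2
+\sum_{|\lambda|+|\mu|>n^{1/3}}\alpha^{|\lambda|+|\mu|}|H_{\lambda\mu}(X(D))|^2
\le Ce^{-cn^{1/3}}.
\]
\end{lemma}

\begin{proof}
For any fixed $a>0$, summing over the multiplicities of the parts of
$\lambda$ and $\mu$ gives
\begin{equation}\label{E:count}
\sum_\nu e^{-aS(\nu)}\le\prod_{k\ge1}\big(1-(1+k/n)^{-an}\big)^{-2}.
\end{equation}
The right side is decreasing in $n$, and is finite once $an>1$. The
first claim thus follows from Lemma \ref{L:large}.

Let $q=\alpha^{29/30}$. If $\alpha^k\ge n^{-2}$, then
$q^k\le n^{1/15}\alpha^k$. Using $|p_k|\le n$ for the remaining $k$, we
get $\En_q(D)\le n^{1/15}(\En(D)+C)$. Hence
\begin{equation}\label{E:Zq}
\log Z_q(D)\le C+2\En_q(D)\le Cn^{19/60}=o(n^{1/3}).
\end{equation}
By \eqref{E:mehler}, the second sum in the statement is at most
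$(\alpha/q)^{n^{1/3}}Z_q(D)\le e^{-cn^{1/3}}$.

If $|\nu|>n^{1/3}$, then $S=S(\nu)\ge n\log(1+|\nu|/n)\ge\frac12n^{1/3}$.
In view of \eqref{E:count}, it suffices to prove that
$r_\nu|\chi_\nu(D)|^2\le e^{-cS}$ for all such $\nu$. We consider two
cases, separated by a small constant $\eta$ which is chosen in the
first.

\smallskip
\noindent{\bf (A)} Suppose that $S\le\eta n^2$. Choose $\theta>0$ and
$0<c_1\le\delta$, depending only on $\delta$, such that
$\alpha+\theta\le qe^{-c_1}$. We have $(m)_k/(n)_k\le(\alpha+\theta)^k$
for $k\le\theta n$, and $(m)_k/(n)_k\le(1+k/n)^{-(n-m)}$ for all $k$.
With $N$ and $j$ as in Lemma \ref{L:character}, the product in Lemma
\ref{L:small}(b) is therefore at most $q^Ne^{-c_1S}$. These two lemmas,
with $\eps=c_1/4$ and $\eta$ small, give
\[
r_\nu|\chi_\nu(D)|^2\le Z_q(D)\,q^{-j^2}e^{-c_1S/2}.
\]
Since $jn\log(1+\theta)\le S$, we have $j^2\le\eta S/\log^2(1+\theta)$.
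Decrease $\eta$ so that $q^{-j^2}\le e^{c_1S/4}$, and use \eqref{E:Zq}.

\smallskip
\noindent{\bf (B)} Suppose that $S>\eta n^2$, and let $c_2$ be the
constant of Lemma \ref{L:large}. Apply Lemma \ref{L:character} with
$\theta=1$, so that $N+j^2\le N+jn\le S/\log2$. Take $\eps=c_2/4$, and
use $q'=2^{-c_2/4}$ in place of $q$. Then
\[
r_\nu|\chi_\nu(D)|^2\le2Z_{q'}(D)e^{-c_2S/2},
\]
and $\log Z_{q'}(D)=o(S)$ by \eqref{E:equi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:L2}]
By Lemmas \ref{L:fourier} and \ref{L:tail}, the density exists, and
$\E f_D^2=\sum_\nu r_\nu|\chi_\nu(D)|^2$. For $|\nu|\le n^{1/3}$, use
Lemma \ref{L:small}(a) and \eqref{E:koike}. For the other terms, and to
complete the series \eqref{E:mehler}, use Lemma \ref{L:tail}. This gives
\[
\E f_D^2=\big(1+O(n^{-1/3})\big)Z_\alpha(D)+O(e^{-cn^{1/3}}).
\]
Since $1\le Z_\alpha(D)\le Ce^{2\En(D)}$, the formula follows, and the
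bound on $\P_D[B]$ is the Cauchy--Schwarz inequality.
\end{proof}

\section{Contiguity}\label{S:contiguity}

We now compare $f_D$ with a Gaussian likelihood ratio. Put
\[
Y_k=\frac{\tr A^k}{\sqrt{k\alpha^k}},\qquad
\zeta_k=\alpha^{k/2}X_k(D),
\]
so that $\En(D)=\sum_k|\zeta_k|^2$. Define $G_D\in L^2(\gamma)$ by
\[
G_D(y)=\prod_{k\ge1}\Me_{\alpha^{k/2}}(X_k(D),y_k)
=\sum_{\lambda,\mu}\alpha^{(|\lambda|+|\mu|)/2}\,
\overline{H_{\lambda\mu}(X(D))}\,H_{\lambda\mu}(y).
\]
Both expressions converge in $L^2(\gamma)$, by \eqref{E:mehler}. Under
$G_D\,d\gamma$, the $y_k$ are independent Gaussian variables with means
$\zeta_k$ and variances $1-\alpha^k$.

Define a linear map $J:L^2(\gamma)\to L^2(\P)$ by setting
$JH_{\lambda\mu}=\alpha^{-(|\lambda|+|\mu|)/2}\phi_{[\lambda;\mu]}$ if
$|\lambda|+|\mu|\le n^{1/3}$, and $JH_{\lambda\mu}=0$ otherwise. By
Lemmas \ref{L:fourier} and \ref{L:small}(a), $\|J\|\le2$ for large $n$,
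and
\begin{equation}\label{E:isometry}
\big|\langle JF,JF'\rangle-\langle F,F'\rangle_\gamma\big|
\le Cn^{-1/3}\|F\|_\gamma\|F'\|_\gamma
\end{equation}
when $F$ and $F'$ involve only weights at most $n^{1/3}$. By Lemma
\ref{L:tail},
\begin{equation}\label{E:fJG}
\|f_D-JG_D\|_2\to0\qquad\text{if }\En(D)\le n^{1/4}.
\end{equation}

Let $K=\lfloor(\log n)^{3/2}\rfloor$. Since $|p_k|\le n$, we have
$\sum_{k>K}|\zeta_k|^2\to0$ uniformly in $D$. Let $\Pol_d$ be the space
of polynomials of degree at most $d$ in $y_k,\overline{y_k}$, $k\le K$.
It is spanned by at most $(2K+1)^d$ Hermite monomials, each of weight
at most $dK$.

The next lemma says that $Y$ is nearly Gaussian, and nearly independent
of each of the statistics in Theorem \ref{T:bulk}. Schur functions were
used in this way to prove Gaussian limits by Rider and Vir\'ag
\cite{RV}.

\begin{lemma}\label{L:independence}
Fix $d$. Let $F\in\Pol_d$ with $\|F\|_\gamma\le1$, and let $B$ be an
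event determined by $\spec_\Omega A$, or an event determined by
$|\spec A|$. For $n\ge n_0(\delta,d)$,
\[
\Big|\E[\ind BF(Y)]-\P[B]\int F\,d\gamma\Big|\le n^{-c}.
\]
\end{lemma}

\begin{proof}
Let $N=dK$. There are $e^{O(\sqrt N)}=n^{o(1)}$ partitions of size at
most $N$. Expanding Hermite monomials into monomials, and monomials
into Schur functions, we can write
$F=\sum c_{\lambda\mu}s_\lambda[y]\overline{s_\mu[y]}$ with
$|\lambda|,|\mu|\le N$ and $\sum|c_{\lambda\mu}|\le n^{o(1)}$. Also
$\int F\,d\gamma=\sum_\lambda c_{\lambda\lambda}$.

Let $\psi_j$, $j\ge0$, be the functions $z^j(1-|z|^2)^{(n-m-1)/2}$,
normalized in $L^2$ of the unit disc. They are orthonormal. Under the
density $|\psi_j|^2$, the argument of $z$ is uniform and $|z|^2$ has
the law of a $\mathrm{Beta}(j+1,n-m)$ variable $\beta_j$. Put
\[
\Psi_\lambda=\frac1{\sqrt{m!}}\det\big[\psi_{\lambda_i+m-i}(z_k)\big]_{i,k=1}^m.
\]
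The density \eqref{E:ZS} is $|\Psi_\emptyset|^2$. By the bialternant
formula, $s_\lambda\Psi_\emptyset$ is a positive multiple of
$\Psi_\lambda$, and evaluating the beta integrals shows that the square
of the multiplier is \eqref{E:content}. Hence
\[
\E\big[\ind Bs_\lambda[Y]\overline{s_\mu[Y]}\big]
=\big(1+O(n^{-1/3})\big)\langle\ind B\Psi_\lambda,\Psi_\mu\rangle,
\]
where the inner product is with respect to Lebesgue measure. It
therefore suffices to show that
\begin{equation}\label{E:slater}
\langle\ind B\Psi_\lambda,\Psi_\mu\rangle=\delta_{\lambda\mu}\P[B]+O(n^{-c}).
\end{equation}

Suppose first that $B$ depends only on the moduli. As in Kostlan's
argument \cite{Kos}, integrate out the angles. The result is $0$ if
$\lambda\ne\mu$. If $\lambda=\mu$, it is the probability of $B$ when
the squared moduli are independent copies of the
$\beta_{\lambda_i+m-i}$. The total variation distance between $\beta_j$
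and $\beta_{j+1}$ is $\frac12\E|\beta_j/\E\beta_j-1|\le(j+1)^{-1/2}$.
Passing from $\emptyset$ to $\lambda$ takes at most $N$ such steps,
each with $j\ge m-N$, so \eqref{E:slater} holds.

Now suppose that $B$ depends only on the points in $\Omega$. For
$|j-m|\le N$ and $x=\alpha(1-\epsilon_m)$, Hoeffding's inequality gives
\[
\P[\beta_j\le x]=\P\big[\mathrm{Binom}(n-m+j,x)>j\big]
\le\exp\big[-(2+o(1))m^2\epsilon_m^2/n\big]\le n^{-\delta}.
\]
Adding the sector, we get $\|\ind\Omega\psi_j\|_2^2\le2n^{-\delta}$.

We work in the space of antisymmetric $L^2$ functions of any finite
number of points. Multiplication by $\ind B$ is defined there, since
$B$ is a property of the configuration in $\Omega$. The operator
$a^*(\psi):\Psi\mapsto\psi\wedge\Psi$ has norm $\|\psi\|_2$, and it
commutes with $\ind B$ if $\psi$ vanishes on $\Omega$. So for
$|j-m|\le N$, the commutators of $\ind B$ with $a^*(\psi_j)$ and with
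its adjoint have norm $O(n^{-\delta/2})$.

Let $\Theta=\psi_{m-N-1}\wedge\dots\wedge\psi_0$. Then
$\Psi_\lambda=w_\lambda\Theta$, where $w_\lambda$ is a product of $N$
operators $a^*(\psi_j)$ with $m-N\le j<m+N$. Moreover,
$w_\mu^*w_\lambda\Theta=\delta_{\lambda\mu}\Theta$. Moving $w_\mu^*$
past $\ind B$ gives
\[
\langle\ind B\Psi_\lambda,\Psi_\mu\rangle
=\delta_{\lambda\mu}\langle\ind B\Theta,\Theta\rangle+O(Nn^{-\delta/2}).
\]
For $\lambda=\mu=\emptyset$ the left side is $\P[B]$, and
\eqref{E:slater} follows.
\end{proof}

We can now identify the action of $J$ on polynomials.

\begin{lemma}\label{L:J}
Fix $d$. Then $\|JF-F(Y)\|_2\to0$, uniformly over $F\in\Pol_d$ with
$\|F\|_\gamma\le1$.
\end{lemma}

\begin{proof}
Since $\dim\Pol_d=n^{o(1)}$, it suffices to prove a bound $O(n^{-c})$
when $F$ is a Hermite monomial, say of weight $N$. We have
$\|JF\|_2^2=1+O(n^{-1/3})$ by \eqref{E:isometry}. Lemma
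\ref{L:independence}, applied to $|F|^2$ with $B$ the whole space,
gives $\|F(Y)\|_2^2=1+O(n^{-c})$.

It remains to compute the inner product. Write
$F=\sum c_{\lambda\mu}H_{\lambda\mu}$, with $|\lambda|+|\mu|=N$ and
$\sum|c_{\lambda\mu}|^2=1$. By Lemma \ref{L:fourier},
\[
\langle F(Y),JF\rangle=\alpha^{-N/2}
\Big\langle F(Y),\sum c_{\lambda\mu}\chi_{[\lambda;\mu]}(U)\Big\rangle.
\]
Now $F(Y)$ differs from
$\alpha^{-N/2}\sum c_{\lambda\mu}s_\lambda(A)\overline{s_\mu(A)}$ by a
polynomial of degree less than $N$ in the entries of $U$ and
$\overline U$. Such a polynomial is orthogonal to every $\chi_\nu$ with
$|\nu|=N$. Lemma \ref{L:small}(a) therefore gives
$\langle F(Y),JF\rangle=1+O(n^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:dichotomy}]
(a) It is enough to show that every subsequence has a further
subsequence along which the conclusions hold. Let $\Lambda\in\Pol_2$ be
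the logarithm of the first $K$ factors of $G_D$:
\[
\Lambda(y)=\sum_{k\le K}\left[-\log(1-\alpha^k)
+\frac{2\re(\overline{\zeta_k}y_k)-|\zeta_k|^2-\alpha^k|y_k|^2}{1-\alpha^k}\right].
\]
Because $\sum|\zeta_k|^2$ is bounded and $\sum_{k>K}|\zeta_k|^2\to0$,
we have $\|G_D-e^\Lambda\|_\gamma\to0$. Also,
$\int e^{t\Lambda}d\gamma$ is bounded uniformly in $n$ and in
$-c\le t\le4$. Pass to a subsequence along which the law of $\Lambda$
under $\gamma$ converges to that of a random variable $\Lambda_\infty$.
This law has a finite moment generating function near $0$, so it is
determined by its moments, and polynomials are dense in its $L^2$
space. Lemma \ref{L:independence}, applied to the powers of $\Lambda$,
shows that $\Lambda(Y)$ also converges in law to $\Lambda_\infty$.

Given $\eps>0$, choose a real polynomial $Q$ with
$\|e^{\Lambda_\infty}-Q(\Lambda_\infty)\|_2<\eps$. By uniform
integrability, $\|G_D-Q(\Lambda)\|_\gamma<\eps$ for large $n$. Since
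$Q(\Lambda)\in\Pol_{2\deg Q}$, it follows from \eqref{E:fJG} and Lemma
\ref{L:J} that for large $n$,
\begin{equation}\label{E:approx}
\|f_D-Q(\Lambda(Y))\|_2\le3\eps,\qquad
\Big|\int Q(\Lambda)\,d\gamma-1\Big|\le\eps.
\end{equation}
Convergence in law gives
$\E\min\{1,|Q(\Lambda(Y))-e^{\Lambda(Y)}|\}\le\eps$ for large $n$. As
$\eps$ is arbitrary, $f_D-e^{\Lambda(Y)}\to0$ in probability.

Now $e^{\Lambda(Y)}$ is the product of the first $K$ factors of
$g_D(A)$. The expected number of eigenvalues with $|z|^2>1-\delta/2$ is
$\sum_{j<m}\P[\beta_j>1-\delta/2]\le me^{-cn}$. If there are none, then
$|\tr A^k|\le n(1-\delta/4)^k$ for all $k$, and so
\begin{equation}\label{E:gtail}
|\log g_D(A)-\Lambda(Y)|\le Cn^2(1-\delta/4)^K\to0.
\end{equation}
Hence $f_D-g_D\to0$ in probability.

If $\P[B_n]\to0$, then $\P_D[B_n]\to0$ by Theorem \ref{T:L2}. For the
converse, note that $\P[B_n]\le\P[f_D\le t]+\P_D[B_n]/t$ for every
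$t>0$, and that $f_D$ converges in law to $e^{\Lambda_\infty}>0$.

\smallskip
(b) Here $\P_D$ need not have a density, so we use \eqref{E:finite}.
Fix $M\ge1$. For large $n$ there is a least $\kappa\le K$ such that
$\tau^2:=\sum_{k\le\kappa}|\zeta_k|^2\ge M$. Our test statistic is
$T(Y)$, where
\[
T(y)=\frac1\tau\sum_{k\le\kappa}\overline{\zeta_k}\,y_k.
\]
By Lemma \ref{L:independence}, $\E|T(Y)|^2\to1$.

Let $G_1$ and $G_2$ be the projections of $G_D$ onto the span of the
Hermite monomials of types at most $(\kappa,0)$ and $(\kappa,\kappa)$,
respectively. These monomials involve only $y_1,\dots,y_\kappa$, and
have degree at most one in each of $y_\kappa$ and $\overline{y_\kappa}$.
Since $\sum_{k<\kappa}|\zeta_k|^2<M$, Mehler's formula in the first
$\kappa-1$ variables gives
\[
\|G_1\|_\gamma^2\le Ce^{2M}(1+|\zeta_\kappa|^2),\qquad
\|G_2\|_\gamma^2\le Ce^{2M}
\big(1+2|\zeta_\kappa|^2+(|\zeta_\kappa|^2-\alpha^\kappa)^2\big).
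\]
Thus $\|G_i\|_\gamma\le Ce^M\tau^i$ for $i=1,2$.

Put $F_1=T$ and $F_2=|T|^2$, so that $F_i$ lies in the span used to
define $G_i$. The function $F_1(Y)$ is a polynomial of degree at most
$\kappa$ in the entries of $U$, and $F_2(Y)$ has degree at most
$\kappa$ in each of $U$ and $\overline U$. By \eqref{E:finite}, Lemma
\ref{L:J} and \eqref{E:isometry},
\[
\int F_i(Y)\,d\P_D=\langle F_i(Y),JG_i\rangle
=\langle F_i,G_i\rangle_\gamma+o(\tau^i)
=\int F_iG_D\,d\gamma+o(\tau^i).
\]
Under $G_D\,d\gamma$, the variable $T$ has mean $\tau$ and variance at
most $1$. Hence $\int|T(Y)-\tau|^2d\P_D\le1+o(\tau^2)$. By Chebyshev's
inequality, the event $\{|T(Y)|>\tau/2\}$ has probability at most
$4/M+o(1)$ under $\P$, and at least $1-4/M-o(1)$ under $\P_D$. This
event depends only on the eigenvalues, and $M$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:bulk}]
Pass to a subsequence and choose $Q$ as in the proof of Theorem
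\ref{T:dichotomy}(a). By \eqref{E:approx} and Lemma
\ref{L:independence}, uniformly over the events $B$ of that lemma,
\[
\big|\P_D[B]-\P[B]\big|
\le\big|\E[\ind BQ(\Lambda(Y))]-\P[B]\big|+3\eps\le4\eps+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:info}]
Passing to a subsequence, we may assume that $\alpha\to\alpha_0$. Let
$D$ be Haar-distributed and independent of $A$. By orthonormality of
the characters and Lemma \ref{L:tail},
\[
\E\sum_\nu r_\nu|\chi_\nu(D)|^2=\sum_\nu r_\nu\le C.
\]
So by Lemma \ref{L:fourier}, $f=f_D(A)$ is the density of the joint law
of $(\spec U,U_m)$ with respect to the product of its marginals, and
$\E f^2\le C$. If $U_m$ is replaced by a statistic $T(U_m)$, the density
becomes $f^T=\E[f\mid D,T(A)]$, and
\[
I(\spec U;T(U_m))=\E[f^T\log f^T].
\]
These integrands are uniformly integrable, so it suffices to find the
limit in law of $f^T$.

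Since $\E|p_k|^2=\min\{k,n\}$, we have $\E\,\En(D)\le1/\delta$, so
$\En(D)$ is tight. The conclusions proved above for all sequences with
$\En(D)$ bounded hold uniformly on each set $\{\En(D)\le M\}$, and we
may apply them conditionally on $D$. If $T(A)$ is $\spec_\Omega A$ or
$|\spec A|$, then $f^T\to1$ in probability by Theorem \ref{T:bulk}, and
the information tends to $0$. If $T(A)=\spec A$, then $f^T-f\to0$ in
probability by \eqref{E:approx}, because $Q(\Lambda(Y))$ depends on $A$
only through its eigenvalues.

It remains to treat $f$ itself. By Theorem \ref{T:dichotomy}(a) we may
replace it by $g_D(A)$, and by \eqref{E:gtail},
\[
\log g_D(A)-\sum_{k\le K}\log\Me_{\alpha^{k/2}}(X_k(D),Y_k)\to0
\]
in probability. The $k$th summand has $L^1$ norm at most
$C\alpha^{k/2}$. The sequences $X(D)$ and $Y$ are independent, and
their finite-dimensional distributions converge to those of $\gamma$,
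by \cite{DS94} and by Lemma \ref{L:independence} respectively. So $f$
converges in law to
\[
G=\prod_{k\ge1}\Me_{\alpha_0^{k/2}}(x_k,y_k),
\]
where $(x,y)$ has law $\gamma\otimes\gamma$. The factors are
independent, with $\E\Me_s=1$, $\E\Me_s^2=(1-s^2)^{-2}$ and
$\E[\Me_s\log\Me_s]=-\log(1-s^2)$. The product therefore converges in
$L^2$, and
\[
\E[G\log G]=-\sum_{k\ge1}\log(1-\alpha_0^k).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGL} N.~Avni, I.~Glazer, and M.~Larsen.
Fourier and small ball estimates for word maps on unitary groups.
arXiv:2402.11108.

\bibitem{Bor} A.~Borodin.
CLT for spectra of submatrices of Wigner random matrices.
\emph{Mosc. Math. J.} 14, 2014.

\bibitem{BO} A.~Borodin and G.~Olshanski.
The boundary of the Gelfand--Tsetlin graph: a new approach.
\emph{Adv. Math.} 230, 2012.

\bibitem{DS81} P.~Diaconis and M.~Shahshahani.
Generating a random permutation with random transpositions.
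\emph{Z. Wahrsch. Verw. Gebiete} 57, 1981.

\bibitem{DS94} P.~Diaconis and M.~Shahshahani.
On the eigenvalues of random matrices.
\emph{J. Appl. Probab.} 31A, 1994.

\bibitem{Dou} M.~R. Douglas.
Conformal field theory techniques in large $N$ Yang--Mills theory.
arXiv:hep-th/9311130.

\bibitem{Jan} S.~Janson.
Random regular graphs: asymptotic distributions and contiguity.
\emph{Combin. Probab. Comput.} 4, 1995.

\bibitem{JQ} T.~Jiang and Y.~Qi.
Spectral radii of large non-Hermitian random matrices.
\emph{J. Theoret. Probab.} 30, 2017.

\bibitem{Kar} V.~Kargin.
Free compressions of $R$-diagonal random variables and the semigroup of
Brown measures. arXiv:2604.22114.

\bibitem{Koi} K.~Koike.
On the decomposition of tensor products of the representations of the
classical groups: by means of the universal characters.
\emph{Adv. Math.} 74, 1989.

\bibitem{Kos} E.~Kostlan.
On the spectra of Gaussian matrices.
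\emph{Linear Algebra Appl.} 162--164, 1992.

\bibitem{MaMeng} Y.~Ma and X.~Meng.
Limiting distributions of the rightmost eigenvalue of the truncated
circular unitary ensemble across all truncation regimes.
arXiv:2610.16216.

\bibitem{MM13} E.~Meckes and M.~Meckes.
Spectral measures of powers of random matrices.
\emph{Electron. Commun. Probab.} 18, 2013.

\bibitem{MM20} E.~Meckes and M.~Meckes.
Random matrices with prescribed eigenvalues and expectation values for
random quantum states.
\emph{Trans. Amer. Math. Soc.} 373, 2020.

\bibitem{MS} E.~Meckes and K.~Stewart.
Eigenvalue rigidity for truncations of random unitary matrices.
arXiv:1905.02233.

\bibitem{OMH} A.~Onatski, M.~J. Moreira, and M.~Hallin.
Asymptotic power of sphericity tests for high-dimensional data.
\emph{Ann. Statist.} 41, 2013.

\bibitem{Pet} L.~Petrov.
The boundary of the Gelfand--Tsetlin graph: new proof of
Borodin--Olshanski's formula, and its $q$-analogue.
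arXiv:1208.3443.

\bibitem{PR} D.~Petz and J.~R\'effy.
Large deviation for the empirical eigenvalue density of truncated Haar
unitary matrices.
\emph{Probab. Theory Related Fields} 133, 2005.

\bibitem{RV} B.~Rider and B.~Vir\'ag.
The noise in the circular law and the Gaussian free field.
\emph{Int. Math. Res. Not.}, 2007.

\bibitem{ZS} K.~\.Zyczkowski and H.-J. Sommers.
Truncations of random unitary matrices.
\emph{J. Phys. A} 33, 2000.

\end{thebibliography}

\end{document}
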